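# On the critical Hölder exponent for the relaxed Mangasarian–Fromovitz constraint qualification with partially differentiable data

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider nonlinear programs whose data are Fréchet differentiable at the reference point, while nearby the constraints are only Hölder continuous and have partial derivatives everywhere. In this setting the Mangasarian–Fromovitz constraint qualification is known to yield Lagrange multipliers for every Hölder exponent. We show that its constant rank relaxation, with rank $r\ge2$, has the critical exponent $(r-1)/(r+1)$. For each smaller exponent, we construct a system of constant rank $r$ over which a linear function has a minimizer without multipliers. For each larger exponent, the relaxation implies the Abadie condition. If the constraints are jointly differentiable in every group of $k\le r/2$ variables, the critical exponent is $1-2k/(r+1)$. The behaviour at the critical exponent itself is left open.

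**Keywords** Nonlinear programming · Constraint qualifications · Constant rank · Partial derivatives · Hölder continuity · Sard theorem

**Mathematics Subject Classification** 90C30 · 90C46 · 26B05 · 26B10

## 1 Introduction

This article is concerned with the smoothness that constant rank conditions require of a constraint system

$$C=\{x\in\mathbb R^n\mid f_i(x)=0,\ i\in I_1;\ f_i(x)\le0,\ i\in I_2\},\tag{1}$$

where $I_1=\{1,\dots,l\}$ and $I_2=\{l+1,\dots,m\}$. The associated program is

$$\text{Minimize}\quad f_0(x)\quad\text{subject to}\quad x\in C.\tag{2}$$

Throughout, $f_0,\dots,f_m$ are Fréchet differentiable at the reference point $\bar x\in C$. At other points, $\nabla f_i(x)$ denotes the vector of partial derivatives.

Let $I_2(\bar x)$ index the active inequalities, let $T_C(\bar x)$ be the contingent cone, and put

$$\Gamma_C(\bar x):=\{z\mid\langle\nabla f_i(\bar x),z\rangle=0,\ i\in I_1;\ \langle\nabla f_i(\bar x),z\rangle\le0,\ i\in I_2(\bar x)\}.$$

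The *Abadie constraint qualification* (ACQ) is the equality $T_C(\bar x)=\Gamma_C(\bar x)$. By the Farkas lemma, it ensures that a local minimizer $\bar x$ of (2) has Lagrange multipliers. Denote

$$I^0:=\{i\in I_1\cup I_2(\bar x)\mid\langle\nabla f_i(\bar x),z\rangle=0\text{ for all }z\in\Gamma_C(\bar x)\}.$$

**Definition 1** The *relaxed Mangasarian–Fromovitz constraint qualification* (RMFCQ) holds at $\bar x$ *with rank $r$* if $\{\nabla f_i(x),\ i\in I^0\}$ has rank $r$ for all $x$ near $\bar x$.

This condition is due to Minchenko and Stakhovski [16]. Kruger, Minchenko and Outrata [14] showed that it coincides with the *constant rank of the subspace component* condition of Andreani et al. [2]. It follows from Janin's *constant rank constraint qualification* (CRCQ) [12], in which every subfamily of the equality and active inequality gradients has locally constant rank.

For $C^1$ data, RMFCQ is weaker than the Mangasarian–Fromovitz constraint qualification (MFCQ) and implies ACQ [14, Theorem 1]. It also implies a local error bound. This was proved for twice differentiable data in [2], for Lipschitz gradients in [14, Theorem 4], and for $C^1$ data by Guo, Zhang and Lin [8], which answered a question in [14]. Related constant rank conditions have since been studied for $C^1$ systems in Banach spaces [3], for systems with Lipschitz inequalities [19], and through local reductions to MFCQ [1].

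MFCQ itself needs far less smoothness. By Halkin's multiplier rule [9] (see also [4]), it yields multipliers whenever the data are differentiable at $\bar x$ and continuous nearby. Hurwicz and Richter [11] obtained multipliers for constraints having only partial derivatives, under path-type qualifications. Since partial derivatives are all that is needed to state Definition 1, one may ask whether [14, Theorem 1] extends to continuous, partially differentiable constraints.

We show that it does not, and we determine the Hölder exponent at which it breaks down. For rank $r\ge2$, RMFCQ implies ACQ for $\alpha$-Hölder constraints with partial derivatives at every point if $\alpha>(r-1)/(r+1)$. If $\alpha<(r-1)/(r+1)$, even CRCQ does not guarantee multipliers. In the first instance, three equations of rank two in $\mathbb R^3$, the critical exponent is $1/3$. We know of no earlier determination of this threshold. The closest constructions are the Sard-type counterexamples of Whitney [17] and Kaufman [13], from which we borrow the use of nested self-similar cells. Those examples are of class $C^1$, so they cannot serve here.

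The article is organized as follows. Section 2 introduces a scale of differentiability assumptions. The counterexample is constructed in Sect. 3. In Sect. 4, an entropy argument shows that its exponent cannot be raised beyond the critical value. Section 5 comments on error bounds.

## 2 Partially differentiable constraints

A vector is *$k$-sparse* if it has at most $k$ nonzero coordinates. A *coordinate $k$-plane* is a translate of the span of $k$ standard basis vectors.

**Definition 2** Let $k\ge1$ be an integer and $0\le\alpha\le1$. A function $f$ on an open set is *of class $D_k^\alpha$* if

(i) it is locally $\alpha$-Hölder (continuous, if $\alpha=0$);

(ii) at every point $x$, its partial derivatives exist and $f(x+v)=f(x)+\langle\nabla f(x),v\rangle+o(\|v\|)$ as $v\to0$ through $k$-sparse vectors.

For $k=1$, condition (ii) says only that the partial derivatives exist. The definition applies to mappings componentwise. The class is preserved by restriction to coordinate planes and by composition with a smooth outer mapping. For $r\ge2k$, put

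$$\alpha^*(r,k):=1-\frac{2k}{r+1}.$$

In particular, $\alpha^*(r,1)=(r-1)/(r+1)$.

Below, $|K|$ is the Lebesgue measure of a set $K$, and $c$ denotes a positive constant whose value may change from one occurrence to the next.

## 3 RMFCQ below the critical exponent

**Theorem 1** *Let $k\ge1$, $2k\le r<n$ and $0\le\alpha<\alpha^*(r,k)$. There exist $f_1,\dots,f_{r+1}:\mathbb R^n\to\mathbb R$, vanishing at $\bar x=0$, such that*

(i) *they are of class $D_k^\alpha$, Fréchet differentiable at $0$, and $C^\infty$ outside a linear subspace of codimension $2k$;*

(ii) *at every point their gradients have rank $r$, and any $r$ of the gradients are linearly independent;*

(iii) *for every $l\in\{0,\dots,r+1\}$, the cone $\Gamma_C(0)$ is a subspace of dimension $n-r$, and $C$ is a closed half-space of it with $0$ on its relative boundary.*

*Consequently, CRCQ and RMFCQ with rank $r$ hold at $0$, ACQ fails, and some linear $f_0$ attains its minimum over $C$ at $0$ without Lagrange multipliers.*

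Dummy variables can be added, so it suffices to treat $n=d:=r+1$. Put $p:=2k$ and $q:=d-p\ge1$, so that $\alpha^*(r,k)=q/d$.

The idea is as follows. We build a function $H(y,t)$ on $\mathbb R^r\times\mathbb R$ which grows in $t$ only on a Cantor-like set $\Sigma$. Off $\Sigma$, the mapping $(y,t)\mapsto(y,H(y,t))$ has rank $r$. We then change variables so that the preimage of $\Sigma$ lies in a $q$-dimensional subspace in general position. This step accounts for the exponent $q/d$. Coordinate $k$-planes through distinct points of that subspace are disjoint, so each can be sent almost into a slice $t=\mathrm{const}$, where $H$ is differentiable.

We write points of the target space as

$$(a,b,t)\in\mathbb R^p\times\mathbb R^{q-1}\times\mathbb R,\qquad y=(a,b),\qquad z=(b,t),$$

and indicate components by superscripts. Points of $\mathbb R^q$ also have a $b$-part and a $t$-part. If $q=1$, the $b$-part is absent. Let $\iota(s):=(0,s)\in\mathbb R^d$ for $s\in\mathbb R^q$, and let $Q:=[-2,2]^q$ and $B:=[-2,2]^d$.

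For an integer $M\ge16$, define

$$N:=2M(2M+1)^r,\qquad \mu:=\frac1{2\lceil N^{1/q}\rceil},\qquad\beta:=\frac{\ln M}{\ln(1/\mu)}.$$

Then $M\mu<1$, $\mu^\beta=1/M$, and $\beta\to q/d$ as $M\to\infty$. Fix $M$ such that $\beta>\alpha$. Choose

- a list $\zeta_1,\dots,\zeta_N$ containing each point of $\{-M,\dots,M\}^r$ exactly $2M$ times;
- the midpoints $t_1,\dots,t_N$ of the $N$ equal subintervals of $[-2,2]$;
- the centres $s_1,\dots,s_N$ of $N$ distinct cubes in the partition of $Q$ into $\lceil N^{1/q}\rceil^q$ equal cubes, with $s_i=t_i$ if $q=1$.

Set

$$S_i(s):=s_i+\mu s,\qquad L_i(y,t):=\Big(\frac{y+\zeta_i}{M},\ t_i+\frac t{2N}\Big).$$

The cubes $S_i(Q)\subset\operatorname{int}Q$ have mutual distances at least $4\mu$. The boxes $L_i(B)\subset\operatorname{int}B$ have disjoint $t$-projections.

A *word* is a tuple $\omega=(\nu;i_1,\dots,i_h)$ of integers with $\nu\ge1$, $h\ge0$ and $1\le i_1,\dots,i_h\le N$. Its *level* is $|\omega|:=\nu+h$, and its *children* $\omega i$ are obtained by appending one index. The words $(\nu)$ are called *roots*. Each level contains finitely many words. Define

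$$S_\omega:=2^{-\nu}e_q+M^{-\nu}S_{i_1}\circ\dots\circ S_{i_h},\qquad L_\omega:=2^{-\nu}e_d+M^{-\nu}L_{i_1}\circ\dots\circ L_{i_h},$$

where $e_q$ and $e_d$ are the last basis vectors, and put

$$Q_\omega:=S_\omega(Q),\qquad B_\omega:=L_\omega(B)=\big(y_\omega+M^{-|\omega|}[-2,2]^r\big)\times J_\omega.$$

Here $y_{(\nu)}=0$, $y_{\omega i}=y_\omega+M^{-|\omega|-1}\zeta_i$, and $J_{(\nu)}\subset2^{-\nu}[\frac34,\frac54]$. The cubes, the boxes and the intervals $J_\omega$ are nested along descendants and disjoint otherwise. The ratio of $S_\omega$ is at least $\mu^{|\omega|}$, and distinct cubes of level $j$ are at distance at least $\mu^j$.

Let $\Sigma$ consist of the origin and all points lying in infinitely many boxes $B_\omega$. The proof of Theorem 1 rests on three lemmas.

**Lemma 1** *There is a function $H:\mathbb R^r\times\mathbb R\to\mathbb R$ such that*

(i) *$H(\cdot,t)$ is $C^1$ for every $t$, and $\|\nabla_yH\|\le c$;*

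(ii) *$|H(y,t)-H(y,t')|\le M^{-|\omega|}$ for all $y$ and all $t,t'\in J_\omega$;*

(iii) *$0\le H(y,t)\le c\max\{t,0\}^2$, and $H(0,t)>0$ for $t>0$;*

(iv) *near each point outside $\Sigma$, $H$ is $C^\infty$ and independent of $t$.*

*Proof* Take a $C^\infty$ function $\psi\ge0$ supported in $(-1,1)^r$ with $\sum_{\zeta\in\mathbb Z^r}\psi(\cdot-\zeta)=1$. In particular, $\psi(0)=1$. Put

$$\phi_{(\nu)}(y):=(2M)^{-\nu^2}\psi(M^\nu y),\qquad \phi_{\omega i}(y):=\frac1{2M}\,\phi_\omega(y)\,\psi\big(M^{|\omega|+1}(y-y_{\omega i})\big).$$

The function $\phi_\omega$ is supported in $y_\omega+M^{-|\omega|}(-1,1)^r$, and the choice of the $\zeta_i$ gives $\sum_i\phi_{\omega i}=\phi_\omega$. For $|\omega|=j$, we have

$$0\le\phi_\omega\le(2M)^{-j},\qquad\|\nabla\phi_\omega\|\le c(2M)^{-j}\sum_{i\le j}M^i\le c\,2^{-j}.\tag{3}$$

Let $H_j(y,t)$ be the sum of $\phi_\omega(y)$ over the words of level $j$ with $\min J_\omega\le t$. In $H_{j+1}-H_j$, a word $\omega$ of level $j$ cancels against its children unless $t\in J_\omega$. Thus, for fixed $t$, this difference is a signed sum of at most $N+1$ functions $\phi_\omega$ of level $j+1$, including possibly $\phi_{(j+1)}$. By (3), $H:=\lim H_j$ exists and satisfies (i).

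At each level $j\ge|\omega|$, the functions of the descendants of $\omega$ add up to $\phi_\omega$. This gives (ii). It also gives

$$\sum_{\max J_{(\nu)}\le t}\phi_{(\nu)}(y)\le H(y,t)\le\sum_{\min J_{(\nu)}\le t}\phi_{(\nu)}(y),\tag{4}$$

and hence (iii).

The root boxes shrink to the origin. Therefore a point outside $\Sigma$ has an open rectangular neighbourhood $W$ missing all boxes of level at least some $j_0$. For each such box $B_\omega$, either $\phi_\omega$ vanishes on $W$ or the $t$-projection of $W$ misses $J_\omega$. It follows that $H_{j_0}$ is smooth and independent of $t$ on $W$. It also follows that, for $j\ge j_0$, the difference $H_{j+1}-H_j$ equals either $0$ or $\phi_{(j+1)}$ throughout $W$. The series $\sum_\nu\phi_{(\nu)}$ converges absolutely in every $C^h$ norm, which proves (iv). □

**Lemma 2** *There are mappings $G_\theta:\mathbb R^q\to\mathbb R^d$, $0<\theta\le\infty$, jointly $C^\infty$ in $(\theta,s)$ for $\theta<\infty$, and a constant $c_0\ge1$ such that*

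(i) *$G_\theta=\iota$ outside the root cubes, and $G_\theta(Q_\omega)\subset B_\omega$ whenever $\omega$ is a root or $|\omega|\le\theta$;*

(ii) *if $G_\theta(s)\ne G_\infty(s)$, both points lie in one box $B_\omega$ with $|\omega|>\theta-1$;*

(iii) *for $\theta<\infty$, $\|\partial_\theta G_\theta\|\le cM^{-\theta}$; moreover, for $j\ge1$, $\|\nabla G^y_\theta(s)\|\le c(M\mu)^{-j}$ if $\theta<j$ or if $s$ lies in no cube of level at least $j$;*

(iv) *for $\theta<\infty$, $G^z_\theta$ is a diffeomorphism of $\mathbb R^q$ and $G_\theta^a=P(\theta,G^z_\theta)$, where $P$ is smooth and*

$$\|\nabla_bP\|\le c_0,\qquad\|\partial_\theta P\|\le c_0M^{-\theta},\qquad\|P(\theta,z)-a\|\le c_0M^{-\theta}\ \text{ for }(a,z)\in\Sigma.$$

*Proof* We first construct a smooth family $g_\vartheta:\mathbb R^q\to\mathbb R^d$, $\vartheta\in\mathbb R$, with the following properties:

- $g_\vartheta=\iota$ for $\vartheta\le1/3$, and $g_\vartheta=g_1$ for $\vartheta\ge2/3$;
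- $g_\vartheta=\iota$ outside a fixed compact subset of $\operatorname{int}Q$;
- $g^z_\vartheta$ is a diffeomorphism and $g_\vartheta(Q)\subset B$;
- $g_1=L_i\circ\iota\circ S_i^{-1}$ near each $S_i(Q)$.

The prescribed $a$-components are the constants $\zeta_i^a/M\in[-1,1]^p$, so $g^a$ is obtained with cut-off functions. If $q=1$, take $g^z_\vartheta=\mathrm{id}$. If $q\ge2$, the prescribed $z$-components are affine maps with positive diagonal linear parts. They carry slightly enlarged cubes $S_i(Q)$ onto disjoint boxes in $\operatorname{int}Q$. Shrink these cubes about their centres, move them inside $\operatorname{int}Q$ without collisions to the centres of their targets (this is possible since $q\ge2$), and expand them diagonally. The isotopy extension theorem [10, Chapter 8] extends this motion to a compactly supported isotopy of $\operatorname{int}Q$, which we take as $g^z$.

With $g_\infty:=g_1$, define

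$$G_\theta:=\iota+\sum_\omega\big(L_\omega\circ g_{\theta-|\omega|}\circ S_\omega^{-1}-L_\omega\circ\iota\circ S_\omega^{-1}\big).\tag{5}$$

The term of $\omega$ is supported in $Q_\omega$, is bounded by $cM^{-|\omega|}$, and vanishes for $\theta\le|\omega|+1/3$. Hence $G_\theta$ is jointly smooth for finite $\theta$ and converges uniformly to $G_\infty$.

Fix $s$ and $\theta<\infty$. If no cube of level at most $\theta$ contains $s$, then $G=\iota$ near $(\theta,s)$. Otherwise, let $Q_\omega$ be the smallest such cube. Since $L_{(\nu)}\circ\iota\circ S_{(\nu)}^{-1}=\iota$, the sum (5) telescopes, and near $(\theta,s)$ we have

$$G_\theta=L_\omega\circ g_{\theta-|\omega|}\circ S_\omega^{-1}.\tag{6}$$

This proves (i), with the case $\theta=\infty$ following in the limit. It also proves (iii), because $\partial_\vartheta g_\vartheta=0$ for $\vartheta\ge1$.

The terms of (5) with $|\omega|\le\theta-1$ are the same for $G_\theta$ and $G_\infty$. So, in (ii), $s$ lies in a cube of level greater than $\theta-1$. The largest such cube is a root cube or has level at most $\theta$, and (i) applies.

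By (6), $G^z_\theta$ is a local diffeomorphism. It equals the identity off a compact set, so it is a covering of $\mathbb R^q$ and hence a diffeomorphism. Put $P(\theta,\cdot):=G^a_\theta\circ(G^z_\theta)^{-1}$, and define $P_0$ from $g$ in the same way. Locally, either $P=0$ or, with $j=|\omega|$,

$$P(\theta,b,t)=y_\omega^a+M^{-j}P_0\big(\theta-j,\ M^j(b-y^b_\omega),\ \tilde t\,\big),$$

where $\tilde t$ is an affine function of $t$. This gives the first two estimates in (iv).

For the third, note that $P(\theta,0)=0$. Any other point $(a,z)\in\Sigma$ lies in boxes $B_\omega$ of arbitrarily large level $j$. Since $G_j=L_\omega\circ\iota\circ S_\omega^{-1}$ on $Q_\omega$, we get $P(j,z)=y_\omega^a\to a$. It remains to integrate the bound on $\partial_\theta P$ over $[\theta,\infty)$. □

The last lemma uses a standard fact from sparse recovery (see, e.g., [5]): $2k$ linear measurements in general position determine a $k$-sparse vector.

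**Lemma 3** *Let $\eta>0$ and let $\kappa\ge1$ be an integer. There exist a linear isomorphism $(U,\Pi):\mathbb R^d\to\mathbb R^p\times\mathbb R^q$ and an $\eta$-Lipschitz mapping $E:\mathbb R^p\to\mathbb R^q$, of class $C^\infty$ off the origin, such that $E(0)=0$ and*

$$\|E(Uv)-\Pi v\|\le c\|v\|^{2\kappa}\quad\text{for all $k$-sparse }v.\tag{7}$$

*Proof* Let $U$ be a $p\times d$ Vandermonde matrix with distinct nodes, and complete it by $\Pi$ to an invertible matrix. Any $2k$ columns of $U$ are independent, so $\|v-v'\|\le c\|Uv-Uv'\|$ for $k$-sparse $v,v'$. Hence $Uv\mapsto\Pi v$ is well defined and Lipschitz on the images of the $k$-sparse vectors. Extend it to a Lipschitz mapping $E_0$ on $\mathbb R^p$. Put

$$\rho(u):=\frac{\|u\|^2}{1+\|u\|^2},\qquad E(u):=\int E_0\big(u+\rho(u)^\kappa\xi\big)\chi(\xi)\,d\xi,$$

where $\chi$ is a compactly supported $C^\infty$ probability density. Then $E$ is Lipschitz, smooth off $0$, and $\|E-E_0\|\le c\rho^\kappa$. Finally, multiply $\Pi$ and $E$ by the same sufficiently small positive number. □

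*Proof of Theorem 1* Apply Lemma 3 with $\eta:=1/(4c_0)$ and $\kappa\ge1/\beta$. We use the coordinates

$$u:=Ux,\qquad s:=\Pi x-E(Ux).$$

This change of variables is bi-Lipschitz, and it is a diffeomorphism where $u\ne0$. Define $\theta(u)\in(0,\infty]$ by $M^{-\theta(u)}=\eta\rho(u)$. Since $\rho(u)\le\min\{\|u\|,\|u\|^2\}$ and $\|\nabla\rho\|\le1$, for $u\ne0$ we have

$$M^{-\theta(u)}\le\eta\min\{\|u\|,\|u\|^2\},\qquad M^{-\theta(u)}\|\nabla\theta(u)\|\le\eta.\tag{8}$$

Set

$$\Phi=(Y,\tau):=G_{\theta(u)}(s)+\big(u,E^b(u),0\big),\qquad F:=\big(Y,\ H(Y,\tau)\big).$$

We regard these as functions of either $x$ or $(u,s)$. Denote by $A:=(U,\Pi^b)$ the surjective linear map $\mathbb R^d\to\mathbb R^r$ obtained by deleting the last row $\Pi^t$ of $(U,\Pi)$.

*Step 1: points with $u\ne0$.* By Lemma 2(iv), we may take $u$ and $(b,t):=G^z_{\theta(u)}(s)$ as smooth coordinates. Then

$$\Phi=\big(u+P(\theta(u),b,t),\ b+E^b(u),\ t\big).$$

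Let $(\dot u,\dot b,\dot t)$ belong to the kernel of the derivative. Then $\dot t=0$, $\|\dot b\|\le\eta\|\dot u\|$ and, by (8),

$$\|\dot u\|\le c_0\eta\|\dot u\|+c_0\|\dot b\|\le\tfrac12\|\dot u\|.$$

So the derivative is invertible. If the value of $\Phi$ were a point $(a^*,b^*,t)\in\Sigma$, we would similarly obtain

$$\|u\|=\|a^*-P(\theta(u),b,t)\|\le c_0M^{-\theta(u)}+c_0\|b^*-b\|\le\tfrac12\|u\|,$$

which is impossible. By Lemma 1(iv), $F$ is therefore $C^\infty$ where $u\ne0$, and there

$$\operatorname{rank}\nabla Y=r,\qquad\nabla(H\circ\Phi)=\sum_{i=1}^r\partial_{y_i}H(\Phi)\,\nabla Y_i.\tag{9}$$

*Step 2: Hölder continuity.* Put $(y^0,t^0):=G_\infty(s)$. Lemma 2(ii), Lemma 1(i)–(ii) and (8) give

$$F(u,s)=\big(y,H(y,t^0)\big)+O(\|u\|^2),\qquad\text{where } y=y^0+(u,E^b(u)).\tag{10}$$

In particular, $F(\cdot,s)$ is continuous at $0$. For $u\ne0$, Lemma 2(iii) and (8) give $\|\nabla_uY\|\le c$, and then (9) gives $\|\nabla_uF\|\le c$. Thus $F$ is Lipschitz in $u$, uniformly in $s$.

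Now fix $u\ne0$ and let $\mu^{j+1}\le\|s-s'\|<\mu^j$ with $j\ge1$. We claim that

$$\|F(u,s)-F(u,s')\|\le cM^{-j}\le c\|s-s'\|^\beta.\tag{11}$$

If $\theta(u)<j$, then $\|\nabla_sF\|\le c(M\mu)^{-j}$ everywhere, by Lemma 2(iii) and (9), and the claim follows.

If $\theta(u)\ge j$, the same gradient bound holds outside the cubes of level $j$ and the root cubes of level greater than $j$. These exceptional cubes are disjoint and convex. On each of them, $F(u,\cdot)$ oscillates by at most $cM^{-|\omega|}$, by Lemma 2(i) and Lemma 1(i)–(ii). The segment $[s,s']$ meets at most one cube of level $j$. Integrating the derivative of the smooth mapping $F(u,\cdot)$ along this segment, we bound its increment by

$$c(M\mu)^{-j}\mu^j+cM^{-j}+c\sum_{\nu>j}M^{-\nu}.$$

This proves (11). By continuity in $u$, it also holds for $u=0$. Hence $F$ is locally $\beta$-Hölder as a function of $x$.

*Step 3: points with $u=0$.* Let $Ux^0=0$ and $(y^0,t^0):=G_\infty(\Pi x^0)$. If $v$ is $k$-sparse, then by (7) the point $x^0+v$ has coordinates $u=Uv$ and $s=\Pi x^0+O(\|v\|^{2\kappa})$. Moreover, $(u,E^b(u))=Av+O(\|v\|^{2\kappa})$. Since $\kappa\beta\ge1$, estimates (11) and (10) yield

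$$F(x^0+v)=\big(y^0+Av,\ H(y^0+Av,t^0)\big)+O(\|v\|^2)\quad\text{as }v\to0.$$

The function $H(\cdot,t^0)$ is $C^1$. Hence Definition 2(ii) holds at $x^0$, with $\nabla Y(x^0)=A$, and (9) holds there as well. We conclude that $F$ is of class $D_k^\alpha$ and satisfies (9) everywhere.

*Step 4: the origin.* For $s\in Q_{(\nu)}$, both $G_\theta(s)$ and $\iota(s)$ lie in $B_{(\nu)}$, and $\|s\|\ge\frac34 2^{-\nu}$. Therefore $\|G_\theta(s)-\iota(s)\|\le c\|s\|^2$ for all $s$ and $\theta$. Since $s^b+E^b(u)=\Pi^bx$, it follows that $Y=Ax+O(\|x\|^2)$ and $\tau=O(\|x\|)$. By Lemma 1(iii),

$$F(x)=(Ax,0)+O(\|x\|^2).\tag{12}$$

*Step 5: the constraints.* Choose $\varepsilon>0$ with $\varepsilon\sup\|\nabla_yH\|<1$, and define

$$f_i:=-Y_i\quad(i=1,\dots,r),\qquad f_{r+1}:=Y_1+\dots+Y_r+\varepsilon H(Y,\tau).$$

Assertion (i) has been proved in Steps 1–4. By (9), the first $r$ gradients are independent, and the last one is a combination of them with strictly negative coefficients. This is (ii).

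Suppose $f_i(x)\le0$ for all $i$. Since $H\ge0$, this forces $Y=0$ and $H(0,\tau)=0$, so $\tau\le0$. By Lemma 2(i), $s$ then lies in no root cube, and $G_{\theta(u)}(s)=\iota(s)$. Hence $Ax=Y=0$, $u=0$ and $\Pi^tx=\tau\le0$. Conversely, if $Ax=0$ and $\Pi^tx\le0$, then $s=\Pi x$ lies in no root cube and all $f_i(x)$ vanish. Together with (12), this shows that for every $l$

$$C=\{x\in\ker A\mid\Pi^tx\le0\},\qquad\Gamma_C(0)=\ker A.$$

This is (iii), and $I^0=\{1,\dots,r+1\}$. The function $f_0(x):=-\Pi^tx$ attains its minimum over $C$ at $0$. Its gradient is not in the row space of $A$, so there are no Lagrange multipliers. □

## 4 RMFCQ above the critical exponent

The next theorem shows that the number $\alpha^*(r,k)$ in Theorem 1 cannot be replaced by a larger one. The simpler case $r<2k$, in which continuity suffices, is included for completeness.

**Theorem 2** *Let $f_i$, $i\in I^0$, be of class $D_k^\alpha$ near $\bar x$, and let RMFCQ hold at $\bar x$ with rank $r$. Suppose that either $r\ge2k$ and $\alpha>\alpha^*(r,k)$, or $r<2k$. Then ACQ holds at $\bar x$.*

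The exponent enters through the following lemma. For $J\subset\{1,\dots,d\}$, write $x_J:=(x_i)_{i\in J}$.

**Lemma 4** *Let $1\le q<d$ and $q/d<\alpha\le1$. Let $K\subset\mathbb R^d$ be compact with $|K|=0$, and let $\Psi:K\to\mathbb R^d$ satisfy*

$$\|\Psi(x)-\Psi(x')\|\le c\big(\|x-x'\|+\|x_J-x'_J\|^\alpha\big)\tag{13}$$

*for all $x,x'\in K$ and all $q$-element sets $J$. Then $|\Psi(K)|=0$.*

*Proof* Denote by $\mathsf h$ the Shannon entropy to base 2. We use Han's inequality [6, Sect. 17.6], applied conditionally: for a finitely valued random vector $\xi=(\xi_1,\dots,\xi_d)$ and a finitely valued random variable $\zeta$,

$$\mathsf h(\xi\mid\zeta)\le\frac dq\binom dq^{-1}\sum_{\#J=q}\mathsf h(\xi_J\mid\zeta).\tag{14}$$

After a translation and rescaling, $K\subset[0,1)^d$. Suppose $|\Psi(K)|>0$. Let $Z$ be uniformly distributed on the compact set $\Psi(K)$. Let $X$ be the lexicographically least point of $\Psi^{-1}(Z)$, which is a Borel function of $Z$. Put

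$$X^j:=\lfloor2^jX\rfloor,\qquad Z^j:=\lfloor2^jZ\rfloor,\qquad\Delta_j:=dj-\mathsf h(X^j)\in[0,dj],$$

with integer parts taken coordinatewise. A compact null set meets only $o(2^{dj})$ dyadic cubes of side $2^{-j}$, so $\Delta_j\to\infty$. The density of $Z$ is bounded, so $\mathsf h(Z^j)\ge dj-c$. Consequently,

$$\delta_j:=\mathsf h(Z^j\mid X^j)\ge\Delta_j-c.\tag{15}$$

Let $j':=\lceil j/\alpha\rceil\ge j$. By (13), the values of $X^j$ and $X^{j'}_J$ confine $Z$ to a set of diameter at most $c2^{-j}$. Hence $\mathsf h(Z^j\mid X^j,X_J^{j'})\le c$. Given $X^j$, the vector $X_J^{j'}$ takes at most $2^{q(j'-j)}$ values. The chain rule now gives

$$\mathsf h(X_J^{j'}\mid X^j,Z^j)=\mathsf h(X^{j'}_J\mid X^j)+\mathsf h(Z^j\mid X^j,X_J^{j'})-\delta_j\le q(j'-j)-\delta_j+c.$$

By (14),

$$\mathsf h(X^{j'})\le\mathsf h(X^j)+\delta_j+\mathsf h(X^{j'}\mid X^j,Z^j)\le\mathsf h(X^j)+d(j'-j)-\Big(\frac dq-1\Big)\delta_j+c.$$

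In view of (15), this means that

$$\Delta_{j'}\ge\frac dq\,\Delta_j-c.$$

We have $\Delta_j\to\infty$ and $j'/j\to1/\alpha<d/q$. So there is a $\gamma>1$ such that $\Delta_{j'}/j'\ge\gamma\Delta_j/j>0$ for all large $j$. Iterating this inequality contradicts $\Delta_j/j\le d$. □

From this we obtain a Sard-type statement.

**Lemma 5** *Let $V\subset\mathbb R^d$ be open and let $\Psi:V\to\mathbb R^d$ be of class $D_k^\alpha$, where $d\le2k$ or $\alpha>1-2k/d$. If $\det\nabla\Psi=0$ on $V$, then $|\Psi(V)|=0$.*

*Proof* We may assume that $V$ is a ball and, when $\alpha>0$, that $\Psi$ is $\alpha$-Hölder on it. Let $K_j$ be the set of all $x$ at distance at least $2/j$ from $\mathbb R^d\setminus V$ such that

$$\|\Psi(x+v)-\Psi(x)\|\le j\|v\|\quad\text{for all $k$-sparse $v$ with }\|v\|\le1/j.$$

These sets are compact and cover $V$. It suffices to prove $|\Psi(K)|=0$ for a compact set $K\subset K_j$ of diameter at most $1/j$.

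Let $x,x'\in K$ and let $J$ have $q:=\max\{d-2k,0\}$ elements. Split the complement of $J$ into sets $J_1,J_2$ of at most $k$ elements each. Obtain $\hat x$ from $x$ by replacing its $J_1$-coordinates with those of $x'$. Obtain $\hat x'$ from $x'$ by replacing its $J_2$-coordinates with those of $x$. Then $\hat x,\hat x'\in V$, $\|\hat x-\hat x'\|=\|x_J-x'_J\|$, and

$$\|\Psi(x)-\Psi(x')\|\le2j\|x-x'\|+\|\Psi(\hat x)-\Psi(\hat x')\|.$$

If $q=0$, then $\Psi$ is Lipschitz on $K$. Otherwise (13) holds and Lemma 4 applies. In both cases, compact null subsets of $K$ have null images.

By Whitney's theorem [18], a measurable mapping on a bounded set that has partial derivatives almost everywhere coincides with a $C^1$ mapping outside a set of arbitrarily small measure. So there are compact sets $A_i\subset V$ covering almost all of $V$, and $C^1$ mappings $\Psi_i$ equal to $\Psi$ on $A_i$. By Fubini's theorem, almost every point of $A_i$ is an accumulation point of $A_i$ along each coordinate line through it. At such a point, $\nabla\Psi_i=\nabla\Psi$. The area formula gives

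$$|\Psi(A_i)|\le\int_{A_i}|\det\nabla\Psi_i|=0.$$

Suppose $|\Psi(K)|>0$. As in Lemma 4, choose a random point $X\in K$ such that $\Psi(X)$ is uniformly distributed on $\Psi(K)$. Almost surely, $X$ belongs to the null Borel set $K\setminus\bigcup_iA_i$. By inner regularity, $X$ lies with positive probability in a compact null set $K'\subset K$. Then $|\Psi(K')|>0$, a contradiction. □

*Proof of Theorem 2* Let $\bar x=0$, $f:=(f_i)_{i\in I^0}$ and $z\in\ker\nabla f(0)$. We first show that

$$f(x_j)=0\quad\text{for some }x_j=t_jz+o(t_j),\quad t_j\downarrow0.\tag{16}$$

This is trivial if $I^0=\emptyset$ or $r=n$. Otherwise, let $g$ consist of $r$ components of $f$ with independent gradients at $0$, and let $R$ be a right inverse of $\nabla g(0)$. (If $r=0$, omit $g$, $R$ and the variables $w$ and $a$ below.) The mapping

$$\Psi:=(g,\|f\|^2)$$

is of class $D_k^\alpha$ on an open neighbourhood $V$ of $0$, and its Jacobian matrix has rank at most $r$ there. By Lemma 5, it maps the intersection of $V$ with any coordinate $(r+1)$-plane onto a null subset of $\mathbb R^{r+1}$.

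Fix $\varepsilon>0$. For $t>0$, consider

$$\xi(w,\sigma):=Rw+\sigma z\quad\text{on}\quad W:=[-\varepsilon t,\varepsilon t]^r\times[0,t].$$

By differentiability at $0$, there is a $c_1>0$ such that, for all small $t$, we have $\xi(W)\subset V$ and

$$\|g(\xi(w,\sigma))-w\|\le\varepsilon t/2,\qquad\|f(\xi(w,0))\|^2\le c_1\|g(\xi(w,0))\|^2.$$

We claim that $f\circ\xi$ has a zero on the face $\sigma=t$. As $\varepsilon$ is arbitrary, this will imply (16).

Suppose instead that $\|f\circ\xi\|^2\ge3\delta>0$ on that face. Let $O$ be the open set of pairs $(a,b)\in\mathbb R^r\times\mathbb R$ with

$$\|a\|<\varepsilon t/4,\qquad 4c_1\|a\|^2<\delta,\qquad\delta<b<2\delta.$$

For $(a,b)\in O$, define on $W$

$$\Xi:=\Big(g\circ\xi-a,\ \ \|f\circ\xi\|^2-2c_1(1-\sigma/t)\|g\circ\xi-a\|^2-b\Big).$$

Then $\pm\Xi_i\ge\varepsilon t/4$ on the faces $w_i=\pm\varepsilon t$. Also, $\Xi_{r+1}\le-\delta/2$ for $\sigma=0$, and $\Xi_{r+1}\ge\delta$ for $\sigma=t$. These signs persist, simultaneously for all $(a,b)\in O$, when $\xi$ is replaced by a continuous mapping $\xi'$ sufficiently close to it in the uniform norm. The Poincaré–Miranda theorem [15] states that a continuous mapping of a box with these signs on opposite faces has a zero. Hence

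$$O\subset\Psi(\xi'(W)).\tag{17}$$

We now choose $\xi'$ by the projection argument of Federer and Fleming [7]. Take a fine cubical grid with edges parallel to the axes. Successively for $j=n,\dots,r+2$, pick in each $j$-face met by the current image of $W$ a relatively interior point outside that image. Project the image radially from this point onto the boundary of the face. These projections fit together continuously and are Lipschitz on the part of the image in each face. So the image stays compact and of finite $(r+1)$-dimensional measure, and the required points always exist. No point leaves a closed grid cube containing it.

The resulting $\xi'$ is as close to $\xi$ as we wish, and its image lies in finitely many coordinate $(r+1)$-planes. Then $|\Psi(\xi'(W))|=0$, contrary to (17). This proves (16).

Finally, let $z\in\Gamma_C(0)$ satisfy $\langle\nabla f_i(0),z\rangle<0$ for all $i\in I_2(0)\setminus I^0$. By the definition of $I^0$, such vectors belong to $\ker\nabla f(0)$ and are dense in the convex cone $\Gamma_C(0)$. By differentiability at $0$, the points $x_j$ in (16) eventually satisfy all the remaining inequalities. Hence $z\in T_C(0)$. Since $T_C(0)$ is closed and contained in $\Gamma_C(0)$, the two cones coincide. □

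*Remark 1* The Hölder assumption enters this proof only through Lemma 5. By Theorem 1, the exponent $1-2k/d$ in that lemma therefore cannot be lowered either when $d>2k$.

## 5 RMFCQ and error bounds

System (1) has an *error bound of order $\gamma>0$* at $\bar x$ if

$$\operatorname{dist}(x,C)\le c\max\{0;\ |f_i(x)|,\ i\in I_1;\ f_i(x),\ i\in I_2\}^\gamma$$

for all $x$ near $\bar x$. For $C^1$ data, RMFCQ gives $\gamma=1$ [8]. Below the critical exponent, it need not give any positive order.

*Example 1* Take the system constructed in Sect. 3, and define $x^\nu$ by $Ux^\nu=0$ and $\Pi x^\nu=\frac{11}{16}2^{-\nu}e_q$. The point $\Pi x^\nu$ lies in no root cube, so $Y(x^\nu)=0$ and $\tau(x^\nu)=\frac{11}{16}2^{-\nu}$. By (4), the constraint violation at $x^\nu$ is $O((2M)^{-\nu^2})$. On the other hand, $\operatorname{dist}(x^\nu,C)$ is a fixed positive multiple of $2^{-\nu}$. Thus there is no error bound of any order at $0$. △

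Above the critical exponent, ACQ holds, but the linear error bound may still fail. So Theorem 2 cannot be obtained through such a bound, as can be done for $C^1$ data.

*Example 2* Consider in $\mathbb R^2$ the single equation $f_1(x)=0$, where

$$f_1(x):=x_1^2x_2+\frac{x_2^3}{x_2^2+x_1^4},\qquad f_1(0):=0.$$

This function is smooth off the origin, its gradient is locally bounded, and $f_1(x)=x_2+O(\|x\|^2)$. Hence it is of class $D_2^1$. Since $\partial f_1/\partial x_2>0$ everywhere, RMFCQ holds with rank one. Here $C=\{x\mid x_2=0\}$. At $x=(t,t^3)$ with $t>0$, we have $\operatorname{dist}(x,C)=t^3$, whereas $0<f_1(x)\le2t^5$. △

For $2k\le r<n$, Theorems 1 and 2 decide whether RMFCQ implies ACQ in the class $D_k^\alpha$ for every $\alpha\in[0,1]$ except $\alpha=\alpha^*(r,k)$. That borderline case remains open.

## References

1. Andreani, R., da Rosa, M., Secchin, L.D.: A new constant-rank-type condition related to MFCQ and local error bounds. Preprint, Optimization Online (2025, updated 2026)
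2. Andreani, R., Haeser, G., Schuverdt, M.L., Silva, P.J.S.: Two new weak constraint qualifications and applications. SIAM J. Optim. **22**, 1109–1135 (2012)
3. Bednarczuk, E.M., Leśniewski, K.W., Rutkowski, K.E.: On tangent cone to systems of inequalities and equations in Banach spaces under relaxed constant rank condition. arXiv:1905.05581 (2019)
4. Blot, J.: On the multiplier rules. arXiv:1409.2087 (2014)
5. Candès, E.J., Tao, T.: Decoding by linear programming. IEEE Trans. Inform. Theory **51**, 4203–4215 (2005)
6. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley, Hoboken (2006)
7. Federer, H., Fleming, W.H.: Normal and integral currents. Ann. of Math. **72**, 458–520 (1960)
8. Guo, L., Zhang, J., Lin, G.-H.: New results on constraint qualifications for nonlinear extremum problems and extensions. J. Optim. Theory Appl. **163**, 737–754 (2014)
9. Halkin, H.: Implicit functions and optimization problems without continuous differentiability of the data. SIAM J. Control **12**, 229–236 (1974)
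10. Hirsch, M.W.: Differential Topology. Springer, New York (1976)
11. Hurwicz, L., Richter, M.K.: Optimization and Lagrange multipliers: non-$C^1$ constraints and "minimal" constraint qualifications. Discussion Paper 280, Center for Economic Research, University of Minnesota (1995)
12. Janin, R.: Directional derivative of the marginal function in nonlinear programming. Math. Program. Stud. **21**, 110–126 (1984)
13. Kaufman, R.: A singular map of a cube onto a square. J. Differential Geom. **14**, 593–594 (1979)
14. Kruger, A.Y., Minchenko, L., Outrata, J.V.: On relaxing the Mangasarian–Fromovitz constraint qualification. Positivity **18**, 171–189 (2014)
15. Kulpa, W.: The Poincaré–Miranda theorem. Amer. Math. Monthly **104**, 545–550 (1997)
16. Minchenko, L., Stakhovski, S.: About generalizing the Mangasarian–Fromovitz regularity condition. Dokl. BGUIR **8**, 104–109 (2010) (in Russian)
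17. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
18. Whitney, H.: On totally differentiable and smooth functions. Pacific J. Math. **1**, 143–159 (1951)
19. Xu, M., Ye, J.J.: Relaxed constant positive linear dependence constraint qualification and its application to bilevel programs. J. Global Optim. **78**, 181–205 (2020)
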